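\documentclass[11pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\bv}[1]{{\boldsymbol #1}}
\newcommand{\balpha}{\bv{\alpha}}
\newcommand{\bbalpha}{\bar{\bv{\alpha}}}
\newcommand{\bx}{\bv{x}}
\newcommand{\hbx}{\widehat{\bx}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hbP}{\widehat{\bv{P}}}
\newcommand{\wbP}{\widetilde{\bv{P}}}
\newcommand{\hf}{\widehat{\mathrm{f}}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\weakto}{\rightharpoonup}

\newcommand{\abssec}[1]{\noindent\normalsize{\bfseries #1\quad}\ignorespaces}
\renewenvironment{abstract}{\abssec{Abstract}}{\par\vspace{.1in}}
\newenvironment{keywords}{\abssec{Key Words}}{\par\vspace{.1in}}
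\newenvironment{AMSMOS}{\abssec{AMS subject classification}}{\par\vspace{.1in}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short convergence proof for the time-discrete optimization of the Kelvin force}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Antil, Nochetto and Venegas proposed two nonconvex problems for generating a Kelvin force in a moving subdomain, one with fixed and one with free final time. In both, the control obeys box constraints and carries an $\rH^1$ penalty. They showed by a $\Gamma$-convergence argument that global minimizers of the backward Euler schemes converge $\rH^1$-weakly, up to subsequences, to global minimizers, and that the optimal values converge. We give a short proof, under the same assumptions, for both problems at once. By the Pythagorean theorem, a discrete minimizer also minimizes, among \emph{all} admissible controls, the original cost with the tracked quantity held constant on each step. One passage to the limit in this inequality proves the theorem, with strong $\rH^1$ convergence in place of weak. No recovery sequence or compact embedding is needed. The same inequality gives convergence to strict $\rL^2$-local minimizers and, for fixed final time and under quadratic growth, a first order error estimate in $\rH^1$.
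\end{abstract}

\begin{keywords}
Kelvin force, nonconvex minimization, backward Euler scheme, strong convergence.
\end{keywords}

\begin{AMSMOS}
49J45, 49M25, 65K10.
\end{AMSMOS}

\section{Introduction}

A small magnetizable particle in a curl-free magnetic field $\bv H$ is subject to the Kelvin force, which is proportional to $\nabla|\bv H|^2$ \cite{R97}. This force makes it possible to steer particles from a distance, for instance to carry a drug to a tumor. With such applications in mind, Antil, Nochetto and Venegas \cite{ANV1} generate $\bv H$ with finitely many dipoles and choose their intensities $\balpha(t)$, within given bounds, so as to minimize
\[
\frac12\int_0^T\big\|\nabla|\bv H|^2-\mathbf f\big\|_{\rL^2(D_t)}^2\,dt+\frac\lambda2\int_0^T|d_t\balpha|^2\,dt .
\]
Here $\mathbf f$ is the desired force, $D_t$ is a moving subdomain and $\lambda>0$. In a second problem the speed of $D_t$ is an additional control and the final time is penalized.

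Both problems are nonconvex, and the central question in their numerical analysis is whether discrete minimizers approach continuous ones. The main result of \cite{ANV1}, Theorems~3.1 and~3.4 there, says that they do so weakly in $\rH^1$, along a subsequence, and that the optimal values converge. The proof follows the pattern of $\Gamma$-convergence \cite{DM93}. It consists of a uniform bound, a lower bound inequality, a recovery sequence, the identification of the limit, and the convergence of the values, and it is carried out for each problem in turn. The sequel \cite{ANV2} follows the same pattern.

We start instead from an exact identity. The scheme makes three approximations: it restricts the control to be piecewise linear, it averages the target over each step, and it evaluates the force at the nodes. The first two are the same orthogonal projection, applied to $d_t\balpha$ and to the target, and \emph{neither of them affects the minimizers}. A discrete minimizer can therefore be compared directly with any admissible control. It only remains to let the nodes become dense, which is done by dominated convergence.

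Related ideas appear in earlier work. Leaving the control undiscretized is the principle of Hinze's variational discretization \cite{H05}. Closest to our argument is the analysis of the Freidlin--Wentzell action by Hong, Jin and Sheng \cite{HJS25}. They extend the discrete action to all $\rH^1$ paths without changing its minimum, compare it with the continuous action uniformly on bounded sets, and obtain weak convergence of minimizers. Jin \cite{J26} proves strong convergence for that problem, and first order convergence of the paths under quadratic growth, by means of regularity estimates derived from the Euler--Lagrange equations. These two papers involve neither pointwise constraints nor a target that is merely square integrable. Our proof uses no estimate of the difference between the functionals and no optimality system. It obtains strong convergence by expanding a square, as in the classical Radon--Riesz argument \cite[Proposition~3.32]{B11}.

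In Section~\ref{s:min} we recall the two problems and write them in a common form. Section~\ref{s:scheme} describes the scheme, and Section~\ref{s:global} contains the whole proof of the main theorem. Section~\ref{s:local}, which is not needed for that proof, treats local minimizers and the error estimate. We use no result of \cite{ANV1}; our references to its statements follow the numbering of the arXiv version.

\section{Minimization problems}\label{s:min}

Let $\Omega\subset\R^d$, $d=2,3$, be open and bounded. A set of $n_p$ dipoles located outside $\overline\Omega$, with intensities $\balpha\in\R^{n_p}$, produces a field $\bv H=\mathbb H(\bx)\balpha$. The components of $\nabla|\bv H|^2$ are thus $\balpha^\top\bv P_i\balpha$, where the matrices $\bv P_i=\partial_{x_i}(\mathbb H^\top\mathbb H)$ are symmetric and smooth in a neighborhood of $\overline\Omega$. We fix a bounded reference domain $\hD\subset\R^d$ and vectors $\balpha_*\le\balpha_0\le\balpha^*$ in $\R^{n_p}$. Functions in $\rH^1$ of an interval are identified with their continuous representatives.

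\subsection{Problem 1: Fixed final time}

The subdomain is $D_t=\bv\varphi(t)+\psi(t)\hD\subset\Omega$, where $\bv\varphi,\psi\in\rH^1(0,T)$ and $\psi>0$ on $[0,T]$. The target $\mathbf f=(\mathrm f_i)_{i=1}^d$ belongs to $\rL^2(0,T;\rL^2(\Omega))^d$. With $\bx=\bv\varphi(t)+\psi(t)\hbx$, put
\[
\hbP_i(t,\hbx)=\psi(t)^{d/2}\bv P_i(\bx),\qquad \hf_i(t,\hbx)=\psi(t)^{d/2}\mathrm f_i(t,\bx).
\]
After this change of variables the cost reads
\begin{equation}\label{eq:J}
\calJ(\balpha)=\frac12\int_0^T\Big(\sum_{i=1}^d\|\balpha^\top\hbP_i\balpha-\hf_i\|_{\rL^2(\hD)}^2+\lambda|d_t\balpha|^2\Big)dt .
\end{equation}
It is minimized over all $\balpha\in\rH^1(0,T)$ with $\balpha(0)=\balpha_0$ and $\balpha_*\le\balpha\le\balpha^*$.

\subsection{Problem 2: Free final time}

Now the independent variable is the arc length $s\in[0,s_F]$ of a curve $\bv\rho\in C^1[0,s_F]$. The subdomain $D_s=\bv\rho(s)+\widetilde\psi(s)\hD\subset\Omega$, with $0<\widetilde\psi\in\rH^1(0,s_F)$, travels with unknown speed $\theta$. Put $\wbP_i(s,\hbx)=\widetilde\psi(s)^{d/2}\bv P_i(\bv\rho(s)+\widetilde\psi(s)\hbx)$. For $\beta,\lambda,\eta>0$ the cost is
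\begin{equation}\label{eq:F}
\calF(\balpha,\theta)=\int_0^{s_F}\!\Big(\frac1{2\theta}\sum_{i=1}^d\|\balpha^\top\wbP_i\balpha-\rho_i'\widetilde\psi^{d/2}\theta\|_{\rL^2(\hD)}^2+\frac\beta\theta+\frac\lambda2|d_s\balpha|^2+\frac\eta2|d_s\theta|^2\Big)ds .
\end{equation}
It is minimized over all $(\balpha,\theta)\in\rH^1(0,s_F)$ with initial value $(\balpha_0,\theta_0)$ such that $\balpha_*\le\balpha\le\balpha^*$ and $\theta_*\le\theta\le\theta^*$. Here $0<\theta_*\le\theta_0\le\theta^*$.

\subsection{A common form}\label{s:common}

We work with the following data:
\begin{itemize}
\item a compact convex set $K\subset\R^k$, a point $u_0\in K$, and an invertible $k\times k$ matrix $\Lambda$;
\item a separable Hilbert space $Y$, a continuous map $q:[0,T]\times K\to Y$, and a target $f\in\rL^2(0,T;Y)$.
\end{itemize}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $\rL^2(0,T)$ with values in any Hilbert space, and we set $q_v(t):=q(t,v(t))$. The problem is to minimize
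\begin{equation}\label{eq:E}
\calE(v):=\tfrac12\|q_v-f\|^2+\tfrac12\|\Lambda d_tv\|^2
\end{equation}
over $\calU:=\{v\in\rH^1(0,T;\R^k): v(0)=u_0,\ v(t)\in K\ \forall t\in[0,T]\}$.

Problem~1 is the case
\begin{gather*}
K=[\balpha_*,\balpha^*],\qquad u_0=\balpha_0,\qquad \Lambda=\sqrt\lambda\,\mathbb I,\qquad Y=\rL^2(\hD)^d,\\
q(t,\balpha)=\big(\balpha^\top\hbP_i(t)\balpha\big)_{i=1}^d,\qquad f=(\hf_i)_{i=1}^d .
\end{gather*}
Problem~2 is the case $T=s_F$, $u_0=(\balpha_0,\theta_0)$ and
\begin{gather*}
K=[\balpha_*,\balpha^*]\times[\theta_*,\theta^*],\qquad \Lambda=\operatorname{diag}(\sqrt\lambda\,\mathbb I,\sqrt\eta),\qquad Y=\rL^2(\hD)^d\times\R,\\
q(s,\balpha,\theta)=\theta^{-1/2}\Big(\big(\balpha^\top\wbP_i(s)\balpha-\rho_i'(s)\widetilde\psi(s)^{d/2}\theta\big)_{i=1}^d,\ \sqrt{2\beta}\Big),\qquad f=0 .
\end{gather*}
In both cases $q$ is continuous, because $\hbP_i$, $\wbP_i$, $\bv\rho'$ and $\widetilde\psi$ are continuous on compact sets and $\theta_*>0$.

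\section{Discretization}

\subsection{The backward Euler scheme}\label{s:scheme}

For $N\in\mathbb N$ let $\tau=T/N$ and $t^n=n\tau$, and let $f^n$ be the mean of $f$ over $(t^{n-1},t^n)$. Let $\calU_\tau$ consist of those $w\in\calU$ that are affine on each $[t^{n-1},t^n]$, and write $w^n=w(t^n)$. The discrete problem is to minimize
\begin{equation}\label{eq:Etau}
\calE_\tau(w):=\frac\tau2\sum_{n=1}^N\bigg(\|q(t^n,w^n)-f^n\|_Y^2+\Big|\Lambda\frac{w^n-w^{n-1}}{\tau}\Big|^2\bigg)
\end{equation}
over $\calU_\tau$. For the two choices of data above, $\calE_\tau$ is exactly the functional $\calJ_\tau$, respectively $\calF_\kappa$ with $\kappa=\tau$, of \cite[Section~3]{ANV1}. Minimizers exist, since $\calE_\tau$ is a continuous function of $(w^1,\dots,w^N)\in K^N$.

\subsection{Convergence to global minimizers}\label{s:global}

Let $r_\tau(t):=t^n$ for $t\in(t^{n-1},t^n]$. Holding $q_v$ constant on each step turns \eqref{eq:E} into
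\begin{equation}\label{eq:I}
\calI_\tau(v):=\tfrac12\|q_v\circ r_\tau-f\|^2+\tfrac12\|\Lambda d_tv\|^2,\qquad v\in\calU .
\end{equation}
Note that neither the control nor the target is discretized here. Let $A_\tau$ replace a function by its mean on each step; this is the orthogonal projection of $\rL^2(0,T)$ onto the piecewise constants. Set $c_\tau:=\frac12\|f-A_\tau f\|^2$. The piecewise linear interpolant $\Pi_\tau v$ of $v\in\calU$ lies in $\calU_\tau$, because $K$ is convex.

\begin{lemma}[Pythagorean identity]\label{l:pyth}
For every $v\in\calU$,
\[
\calI_\tau(v)=\calE_\tau(\Pi_\tau v)+c_\tau+\tfrac12\|\Lambda d_t(v-\Pi_\tau v)\|^2 .
\]
\end{lemma}

\begin{proof}
Let $g=(q_v\circ r_\tau-f,\ \Lambda d_tv)$. Since $q_v\circ r_\tau$ is piecewise constant and $A_\tau d_tv=d_t\Pi_\tau v$,
\[
A_\tau g=(q_v\circ r_\tau-A_\tau f,\ \Lambda d_t\Pi_\tau v),\qquad g-A_\tau g=(A_\tau f-f,\ \Lambda d_t(v-\Pi_\tau v)).
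\]
Thus $\|A_\tau g\|^2=2\calE_\tau(\Pi_\tau v)$, and the claim is the identity $\|g\|^2=\|A_\tau g\|^2+\|g-A_\tau g\|^2$.
\end{proof}

If $\bar u_\tau$ minimizes $\calE_\tau$ over $\calU_\tau$, then Lemma~\ref{l:pyth}, applied to $\bar u_\tau=\Pi_\tau\bar u_\tau$ and to $v$, gives
\begin{equation}\label{eq:key}
\calI_\tau(\bar u_\tau)=\calE_\tau(\bar u_\tau)+c_\tau\le\calE_\tau(\Pi_\tau v)+c_\tau\le\calI_\tau(v)\qquad\forall v\in\calU .
\end{equation}
The next lemma computes both ends of \eqref{eq:key} as $\tau\to0$.

\begin{lemma}[passage to the limit]\label{l:lim}
If $v_\tau\in\calU$ and $v_\tau\weakto v$ in $\rH^1(0,T)$ along a sequence $\tau\to0$, then $v\in\calU$ and
\[
\calI_\tau(v_\tau)=\calE(v)+\tfrac12\|\Lambda d_t(v_\tau-v)\|^2+o(1).
\]
\end{lemma}

\begin{proof}
Point evaluations are bounded linear maps on $\rH^1(0,T)$, so $v_\tau(t)\to v(t)$ for every $t$, and $v\in\calU$. Moreover $|v_\tau(r_\tau(t))-v_\tau(t)|\le\sqrt\tau\,\|d_tv_\tau\|\to0$. As $q$ is continuous and bounded, $q_{v_\tau}\circ r_\tau\to q_v$ pointwise and, by dominated convergence, in $\rL^2(0,T;Y)$. This settles the first term of \eqref{eq:I}. For the second,
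\[
\|\Lambda d_tv_\tau\|^2=\|\Lambda d_tv\|^2+\|\Lambda d_t(v_\tau-v)\|^2+2\big(\Lambda d_tv,\Lambda d_t(v_\tau-v)\big),
\]
and the inner product tends to zero by weak convergence.
\end{proof}

\begin{theorem}[Problems 1 and 2: convergence to global minimizers]\label{t:main}
Let the data be as in Section~\ref{s:common}, and for each $\tau$ let $\bar u_\tau$ be a global minimizer of $\calE_\tau$ over $\calU_\tau$. Then $\{\bar u_\tau\}$ is bounded in $\rH^1(0,T)$. Every sequence $\tau\to0$ has a subsequence along which $\bar u_\tau$ converges strongly in $\rH^1(0,T)$ to a global minimizer $\bar u$ of $\calE$ over $\calU$. Moreover, the whole family satisfies $\lim_{\tau\to0}\calE_\tau(\bar u_\tau)=\calE(\bar u)$.
\end{theorem}

\begin{proof}
\leavevmode
\begin{enumerate}[1.-]
\item \textit{Boundedness:} The choice $v\equiv u_0$ in \eqref{eq:key} gives $\|\Lambda d_t\bar u_\tau\|\le\sqrt T\max\|q\|_Y+\|f\|$. Since $\bar u_\tau(0)=u_0$, the family is bounded in $\rH^1(0,T)$. Hence every sequence $\tau\to0$ has a subsequence along which $\bar u_\tau\weakto\bar u$.

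\item \textit{The limit:} Apply Lemma~\ref{l:lim} to $\bar u_\tau$ on the left of \eqref{eq:key} and to the constant sequence $v$ on the right. We get $\bar u\in\calU$ and
\begin{equation}\label{eq:limit}
\calE(\bar u)+\tfrac12\limsup_{\tau\to0}\|\Lambda d_t(\bar u_\tau-\bar u)\|^2\le\calE(v)\qquad\forall v\in\calU .
\end{equation}
So $\bar u$ is a global minimizer, and the choice $v=\bar u$ shows that $\bar u_\tau\to\bar u$ in $\rH^1(0,T)$.

\item \textit{The values:} We have $c_\tau\to0$, because the projections $A_\tau$ have norm one and converge to the identity on the dense subspace $C([0,T];Y)$. By Lemma~\ref{l:lim} and Step~2, $\calE_\tau(\bar u_\tau)=\calI_\tau(\bar u_\tau)-c_\tau\to\calE(\bar u)=\min_{\calU}\calE$. This number does not depend on the subsequence, so it is the limit of the whole family.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[comparison with the original theorems]
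With $\calE=\calJ$ and $\calE=\calF$, Theorem~\ref{t:main} contains Theorems~3.1 and~3.4 of \cite{ANV1}, and it improves their weak convergence to strong convergence. The existence of continuous minimizers was not assumed, so Theorems~2.2 and~2.6 there follow as well. The convergence of interpolants is never used, and the approximation of $f$ matters only for the values in Step~3.
\end{remark}

\subsection{Convergence to local minimizers}\label{s:local}

To approximate a local minimizer we use the localized problems of Casas and Tr\"oltzsch \cite{CT02}, as is done in \cite{ANV1}. The next statement contains \cite[Lemma~3.3]{ANV1}. It covers both problems, and it requires strict local minimality in place of quadratic growth.

\begin{corollary}[Problems 1 and 2: convergence to local minimizers]\label{c:local}
Let $\bar u\in\calU$ and $\eps>0$ be such that $\calE(v)>\calE(\bar u)$ for all $v\in\calU$ with $0<\|v-\bar u\|\le\eps$. Let $u_\tau^\eps$ minimize $\calE_\tau$ over the nonempty compact set $\{w\in\calU_\tau:\|w-\Pi_\tau\bar u\|\le\eps\}$. Then $u_\tau^\eps\to\bar u$ in $\rH^1(0,T)$ and $\calE_\tau(u_\tau^\eps)\to\calE(\bar u)$. For small $\tau$, moreover, $\calE_\tau(u_\tau^\eps)\le\calE_\tau(w)$ for all $w\in\calU_\tau$ with $\|w-u_\tau^\eps\|\le\eps/2$.
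\end{corollary}

\begin{proof}
Since $\Pi_\tau\bar u$ is a competitor, the argument for \eqref{eq:key} gives
\begin{equation}\label{eq:keyloc}
\calI_\tau(u_\tau^\eps)\le\calI_\tau(\bar u).
\end{equation}
The right-hand side tends to $\calE(\bar u)$, so $\{u_\tau^\eps\}$ is bounded in $\rH^1(0,T)$. Let $u$ be its weak limit along some sequence $\tau\to0$. As $\Pi_\tau\bar u\to\bar u$ uniformly, we have $\|u-\bar u\|\le\eps$. Lemma~\ref{l:lim} yields $u\in\calU$ and
\[
\calE(u)+\tfrac12\limsup_{\tau\to0}\|\Lambda d_t(u_\tau^\eps-u)\|^2\le\calE(\bar u).
\]
Hence $u=\bar u$ and the convergence is strong. It follows that the whole family converges, and the values converge as in Step~3 above. For small $\tau$ we have $\|u_\tau^\eps-\Pi_\tau\bar u\|\le\eps/2$, so every $w$ in the last assertion is a competitor.
\end{proof}

For Problem~1, inequality \eqref{eq:keyloc} also gives a rate, with no further regularity of the target or of the minimizer.

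\begin{corollary}[Problem 1: error estimate]
Let $\bbalpha\in\calU$ and $\eps,\widehat C>0$ be such that
\begin{equation}\label{eq:growth}
\calJ(\balpha)\ge\calJ(\bbalpha)+\widehat C\|\balpha-\bbalpha\|_{\rH^1}^2\qquad\text{for all }\balpha\in\calU\text{ with }\|\balpha-\bbalpha\|\le\eps .
\end{equation}
Then the minimizers $\balpha_\tau^\eps$ of Corollary~\ref{c:local} satisfy $\|\balpha_\tau^\eps-\bbalpha\|_{\rH^1}\le C\tau$ for small $\tau$, with $C$ independent of $\tau$.
\end{corollary}

\begin{proof}
Write $\balpha=\balpha_\tau^\eps$, $e=q_{\balpha}-q_{\bbalpha}$ and $z=\frac12(q_{\balpha}+q_{\bbalpha})$. By the symmetry of $\hbP_i$, the components of $e$ are $(\balpha-\bbalpha)^\top\hbP_i(\balpha+\bbalpha)$. The chain rule gives $|\partial_t\hbP_i|\le C(|d_t\bv\varphi|+|d_t\psi|)\in\rL^2(0,T)$, and $\balpha$ is bounded in $\rH^1(0,T)$ uniformly in $\tau$. Hence, by the product rule and the bound $\|\cdot\|_{\rL^\infty}\le C\|\cdot\|_{\rH^1}$,
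\[
\|e\|_{\rH^1}\le C\|\balpha-\bbalpha\|_{\rH^1},\qquad \|z\|_{\rH^1}\le C .
\]
The Cauchy--Schwarz inequality on each step shows that $\|g-g\circ r_\tau\|\le\tau\|d_tg\|$ for $g\in\rH^1(0,T;Y)$. For small $\tau$, Corollary~\ref{c:local} allows us to use \eqref{eq:growth}. Together with \eqref{eq:keyloc} this gives
\begin{align*}
\widehat C\|\balpha-\bbalpha\|_{\rH^1}^2
&\le\big(\calJ(\balpha)-\calJ(\bbalpha)\big)-\big(\calI_\tau(\balpha)-\calI_\tau(\bbalpha)\big)\\
&=(e,\,z-f)-(e\circ r_\tau,\,z\circ r_\tau-f)\\
&=(e,\,z-z\circ r_\tau)+(e-e\circ r_\tau,\,z\circ r_\tau-f)
\le C\tau\|\balpha-\bbalpha\|_{\rH^1},
\end{align*}
which is the desired estimate.
\end{proof}

\begin{thebibliography}{9}

\bibitem{ANV1}
H.~Antil, R.~H. Nochetto, and P.~Venegas.
\newblock Optimizing the Kelvin force in a moving target subdomain.
\newblock {\em Math. Models Methods Appl. Sci.}, 28:95--130, 2018. arXiv:1612.07763.

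\bibitem{ANV2}
H.~Antil, R.~H. Nochetto, and P.~Venegas.
\newblock Controlling the Kelvin force: basic strategies and applications to magnetic drug targeting.
\newblock {\em Optim. Eng.}, 19:559--589, 2018. arXiv:1704.06872.

\bibitem{B11}
H.~Brezis.
\newblock {\em Functional Analysis, Sobolev Spaces and Partial Differential Equations}.
\newblock Springer, New York, 2011.

\bibitem{CT02}
E.~Casas and F.~Tr\"oltzsch.
\newblock Error estimates for the finite-element approximation of a semilinear elliptic control problem.
\newblock {\em Control Cybernet.}, 31:695--712, 2002.

\bibitem{DM93}
G.~Dal~Maso.
\newblock {\em An Introduction to $\Gamma$-Convergence}.
\newblock Birkh\"auser, Boston, 1993.

\bibitem{H05}
M.~Hinze.
\newblock A variational discretization concept in control constrained optimization: the linear-quadratic case.
\newblock {\em Comput. Optim. Appl.}, 30:45--61, 2005.

\bibitem{HJS25}
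J.~Hong, D.~Jin, and D.~Sheng.
\newblock Convergence analysis for minimum action methods coupled with a finite difference method.
\newblock {\em IMA J. Numer. Anal.}, 45:1501--1536, 2025. arXiv:2102.04061.

\bibitem{J26}
D.~Jin.
\newblock First-order convergence of finite-difference approximations to the minimum action for diffusions with multiplicative noise.
\newblock arXiv:2611.19414, 2026.

\bibitem{R97}
R.~E. Rosensweig.
\newblock {\em Ferrohydrodynamics}.
\newblock Dover, Mineola, 1997.

\end{thebibliography}

\end{document}
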